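# How Many Projections Does a Determinantal Point Process Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process on $n$ points, whose real symmetric kernel has $r$ eigenvalues in $(0,1)$, is a mixture of $2^r$ real projection processes. We ask whether a shorter mixture of real projection processes can reproduce every probability up to a fixed factor greater than one.

We obtain three results. First, we construct kernels for which $2^{r-o(r)}$ components are necessary when $r\to\infty$ and $r=o(\sqrt n)$. Second, we show that $2^{o(r)}$ components suffice for every kernel when $r/\sqrt n\to\infty$, so the threshold is at order $\sqrt n$. Over all kernels on $n$ points, the worst case lies between $\exp(c\sqrt n)$ and $\exp(C\sqrt{n\log n})$. Third, we show that exact representation can require exponentially many components in $n$, whereas polynomially many suffice for a fixed error in total variation.

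# Chapter 1: Introduction

Determinantal point processes were identified as a class by Macchi [1975], but the standard way to sample from them came three decades later. Hough et al. [2006] showed that one may toss a coin for each eigenvector of the kernel, and then run the projection process on the span of the chosen vectors. Kulesza and Taskar [2012] made this mixture a basic tool of machine learning, and Dereziński and Mahoney [2021] survey its use in numerical linear algebra.

Rising [2013, Section 2.3.5] places this representation, his Theorem 2.3.12, beside the decomposition of a process by cardinality. The latter has only $n+1$ terms, but those terms need not be determinantal. The former has determinantal terms, but up to $2^n$ of them. We ask how short a mixture can be when its terms must be projection processes.

Uniqueness of the spectral decomposition does not settle this, because the law sees only principal minors. For example, three fair coins form a mixture of four projection processes, one for each cardinality, although the spectral mixture has eight terms. A lower bound must therefore allow subspaces unrelated to the eigenvectors.

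All kernels and subspaces in this paper are real. Call an eigenvalue *fractional* if it lies in $(0,1)$. Our main concern is relative error on every set, since this guarantee survives conditioning on rare events. We prove the following.

- **The spectral mixture can be essentially optimal.** For each $\delta>0$, all large $r$, and $n\ge C_\delta r^2$, there is an explicit kernel with $r$ fractional eigenvalues for which any mixture accurate to a constant factor has $\Omega(2^{(1-\delta)r})$ components (Theorem 3.4.3).
- **It can be shortened once $r$ is much larger than $\sqrt n$.** For every kernel and $0<\varepsilon<1$, relative error $\varepsilon$ is attainable with
$$\varepsilon^{-2}\exp\Big(C\sqrt{n\log(e+r^2/n)}\Big)$$
components (Theorem 4.1.2).

The closest earlier lower bound we know is the observation that the uniform law on $k$-subsets is not determinantal for $2\le k\le n-2$ (Kulesza and Taskar [2012]). This forces two components for each such $k$. Anzai and Hino [2026] study the different problem of approximation by a single determinantal process.

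Several of our tools are borrowed. Encoding sums inside a larger determinant is in the spirit of Valiant [1979]. The upper bound uses squared random determinants as unbiased estimators, following Godsil and Gutman [1981] and Barvinok [1999]. Random projections were applied to determinantal processes by Gillenwater et al. [2012]. The bound for exact mixtures in Section 4.3 applies the partial derivative method of Nisan and Wigderson [1997].

Chapter 2 collects the background. Chapter 3 constructs the kernel and proves the lower bound, Chapter 4 locates the threshold, and Chapter 5 lists what remains open.

# Chapter 2: A Brief Survey of Mixture Representations

## 2.1 Notation

A *kernel* is a real symmetric matrix $K$ with $0\preceq K\preceq I$. If $Y\sim\mathrm{DPP}(K)$, we write $\mu_K(S)=\mathbb P(Y=S)$. The matrix $V[S]$ consists of the rows of $V$ indexed by $S$, and $M_T$ is a principal submatrix of $M$.

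We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $\mu_E$ for the law with kernel $\Pi_E$. If the columns of $V$ are a basis of $E$, then $\mu_E$ is supported on sets of size $\dim E$, and
$$\mu_E(S)=\frac{\det(V[S])^2}{\det(V^TV)}.$$
Logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2.2 The Spectral Mixture

Let $F=\ker(I-K)$. Let $\lambda_1,\dots,\lambda_r$ be the fractional eigenvalues of $K$, with orthonormal eigenvectors $u_1,\dots,u_r$.

**Theorem 2.2.1** (Hough et al. [2006, Theorem 7]).
$$\mu_K=\sum_{J\subseteq[r]}\ \prod_{i\in J}\lambda_i\prod_{i\notin J}(1-\lambda_i)\ \mu_{F\oplus\operatorname{span}\{u_i:\,i\in J\}}.$$

Let the columns of $V_0$ be an orthonormal basis of $F$. Let $V_1$ have columns $\sqrt{\lambda_i/(1-\lambda_i)}\,u_i$, and put $c_K=\prod_i(1-\lambda_i)$. The following reformulation is close to the description of partial projection processes by Barthelmé et al. [2020].

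**Lemma 2.2.2.** *Let $1\le k\le r$ and $|S|=\dim F+k$. There is a $k\times r$ matrix $A_S$ such that*
$$\det\big((V_0\ \ V_1G)[S]\big)=\det(A_SG)$$
*for every $r\times k$ matrix $G$. For any such $A_S$, we have $\mu_K(S)=c_K\det(A_SA_S^T)$.*

*Proof.* Row operations make the last $k$ rows of $V_0[S]$ zero. The determinant then factors into a constant and a $k\times k$ determinant, and we absorb the constant into one row of $A_S$. For the second claim, let $G$ range over the coordinate embeddings, and apply Theorem 2.2.1 and the Cauchy–Binet formula. □

## 2.3 The Length of a Mixture

For $\Lambda\ge1$, let $N_\Lambda(K)$ be the least $N$ for which there are subspaces $E_j$ and weights $w_j>0$ with
$$\frac{\mu_K(S)}{\Lambda}\ \le\ \sum_{j=1}^Nw_j\,\mu_{E_j}(S)\ \le\ \mu_K(S)\qquad\text{for every }S.\tag{2.1}$$
The case $\Lambda=1$ is exact representation. A mixture with relative error $\varepsilon$ satisfies (2.1), after rescaling, with $\Lambda=(1+\varepsilon)/(1-\varepsilon)$. Conversely, normalizing the sum in (2.1) gives a probability measure within a factor $\Lambda$ of $\mu_K$.

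Let $N_\Lambda(n,r)$ be the maximum of $N_\Lambda(K)$ over kernels on $[n]$ with exactly $r$ fractional eigenvalues. Theorem 2.2.1 gives $N_\Lambda(n,r)\le2^r$. The kernels with $r=n$ are the positive $L$-ensembles of Rising [2013].

**Lemma 2.3.1.** *$N_\Lambda(n,r)$ is nondecreasing in $n$ and in $r$.*

*Proof.* Append a zero row and column to $K$. Every subspace in (2.1) must then vanish in the new coordinate, so $N_\Lambda$ is unchanged. This gives monotonicity in $n$.

For fixed $N$, the set of kernels with $N_\Lambda(K)\le N$ is closed, because weights in $[0,1]$ and subspaces of $\mathbb R^n$ range over compact sets. Hence a sufficiently small perturbation of $K$ cannot decrease $N_\Lambda$. Such a perturbation can make one more eigenvalue fractional. □

# Chapter 3: A Kernel with No Short Mixture

We construct a process in which certain outcomes encode a matrix $B$ and have probability proportional to $\det(BB^T)$. Its zero probabilities will force a substantial component of any mixture to behave like $\det(BU)^2$ for a single matrix $U$. We then choose an outcome whose rows nearly lie in the range of $U$. The component overweights this outcome so heavily that its own weight must be tiny.

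## 3.1 The Switchboard Process

Fix $r\ge4$ and put $k=\lfloor r/2\rfloor$. Let $q$ be even, put $h=8\log q+64$, and assume $q$ is large enough that $20h/q\le1/8$.

A *switch* is an element $a=(t,l,i)$ of $\mathcal A=[k]\times[r]\times[q]$. The switches with a given $t$ form a *row*, and those with a given $(t,l)$ form a *cell*. The ground set is $\mathcal A\times\{-1,1\}$, which has at most $qr^2$ points. For $a=(t,l,i)$ and $a'=(t',l',i')$, define
$$K_{(a,x),(a',x')}=\frac{\mathbf 1\{a=a'\}}2-\frac{\mathbf 1\{t=t'\}}{2qr}+\frac{xx'\,\mathbf 1\{l=l'\}}{4kq}.\tag{3.1}$$

A *setting* $X\in\{-1,1\}^{\mathcal A}$ determines a set $S_X=\{(a,X_a):a\in\mathcal A\}$. It also determines a $k\times r$ matrix $B=B(X)$ with entries $B_{tl}=\sum_iX_{(t,l,i)}$. We write $B_t\in\mathbb R^r$ for row $t$ of $B$.

**Lemma 3.1.1.** *The matrix (3.1) is a kernel with exactly $r$ fractional eigenvalues, all equal to $1/2$. Moreover:*

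1. *If $a\ne a'$ lie in one row, then every set of positive probability meets $\{a,a'\}\times\{-1,1\}$.*
2. *There is a $\kappa>0$ such that $\mu_K(S_X)=\kappa\det(BB^T)$ for every $X$.*

*Proof.* Let $F$ consist of the vectors $(a,x)\mapsto y_a$ such that $y$ sums to zero on every row. Put
$$u_l(a,x)=\frac{x\,\mathbf 1\{a\text{ has second index }l\}}{\sqrt{2kq}}.$$
These vectors are orthonormal and orthogonal to $F$, and $K=\Pi_F+\frac12\sum_lu_lu_l^T$.

The space $F$ contains a nonzero vector supported on $\{a,a'\}\times\{-1,1\}$. Every component in Theorem 2.2.1 therefore vanishes on sets that avoid these four points. This proves the first claim.

For the second, identify $S_X$ with $\mathcal A$. The matrix $V_0[S_X]$ does not depend on $X$, and its columns are a basis of the null space of the row-sum map $\mathbb R^{\mathcal A}\to\mathbb R^k$. That map sends $V_1[S_X]$ to $B/\sqrt{2kq}$. The determinant in Lemma 2.2.2 is thus a fixed nonzero multiple of $\det(BG)$. □

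For the rest of the chapter, fix a mixture satisfying (2.1). We may assume $\Lambda N\le2^r$, since otherwise there is nothing to prove.

Sum (2.1) over the sets $S_X$, and choose the component with the largest contribution. The function $f(X)=w_j\mu_{E_j}(S_X)/\kappa$ then satisfies
$$f\le\det(BB^T),\qquad \mathbb Ef\ \ge\ \frac{\mathbb E\det(BB^T)}{\Lambda N}=\frac{q^k\,r!}{(r-k)!\,\Lambda N}.\tag{3.2}$$
Here $X$ is uniform. The last equality follows from Cauchy–Binet, because the entries of $B$ are independent and centered with variance $q$.

## 3.2 The Form of a Component

**Lemma 3.2.1.** *There is a set $Z$ of switches, with at most three in each row, for which the following holds. Partition $\mathcal A$ into $d\le4k$ blocks, namely the singletons of $Z$ and the rows with $Z$ removed. Then $f$ is a pointwise limit of functions*
$$Q'(X)\,\det\big(v_1(X),\dots,v_d(X)\big)^2,\tag{3.3}$$
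*where $v_\beta(X)\in\mathbb R^d$ is an affine function of the switches in block $\beta$. The $Q'$ are product probability measures of full support, and they converge to a product probability measure $Q$.*

*Proof.* Choose $X^0$ with $f(X^0)>0$. The subspace $E_j$ has a basis matrix $V$ with $V[S_{X^0}]=I$. Put $M=V[S_{-X^0}]$. Then $f(X)$ is a constant multiple of $\det(M_T)^2$, where $T=\{a:X_a\ne X^0_a\}$.

Let $a\ne a'$ lie in one row. By (2.1) and Lemma 3.1.1, deleting the four corresponding rows of $V$ lowers its rank. So there is a $\xi\ne0$ such that both $\xi$ and $M\xi$ are supported on $\{a,a'\}$. It follows that
$$Me_a\text{ and }Me_{a'}\text{ are linearly dependent once coordinates }a,a'\text{ are deleted.}\tag{3.4}$$

We claim that for each row there is a vector $y$ such that $Me_a\in\operatorname{span}(e_a,y)$ for all but at most three switches $a$ of that row. Let $m_a$ be $Me_a$ with coordinate $a$ replaced by zero. Choose $b$ in the row so that $m_b$ has the largest support. If $m_b=0$, the claim is immediate. Otherwise there are two cases.

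*The support has size one or two.* Put $Z'=\{b\}\cup\operatorname{supp}m_b$. For each $a\notin Z'$ in the row, (3.4) applied to $a,b$ shows that $m_a$ is supported on $Z'$. Applying (3.4) to two such switches shows that these $m_a$ are all multiples of one vector.

*The support has size at least three.* For $a\ne b$ in the row, (3.4) shows that $Me_a$ agrees with some $\alpha_am_b+\alpha'_ae_b$ outside coordinate $a$. The vectors $m_b$ and $e_b$ remain independent after any two coordinates other than $b$ are deleted. By (3.4), the pairs $(\alpha_a,\alpha'_a)$ are all multiples of one pair. This proves the claim.

Let $Z$ consist of the exceptions. For $a$ in block $\beta$ we can now write $Me_a=\delta_ae_a+\gamma_ay_\beta$, which is no restriction for singleton blocks. Let $H$ have columns $y_1,\dots,y_d$. If no $\delta_a$ is zero, the matrix determinant lemma gives
$$\det M_T=\Big(\prod_{a\in T}\delta_a\Big)\det(v_1,\dots,v_d),\qquad v_\beta=e_\beta+\sum_{a\in T\cap\beta}\frac{\gamma_a}{\delta_a}H^Te_a.$$
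The indicator of $a\in T$ is affine in $X_a$, and $\prod_{a\in T}\delta_a^2$ is proportional to a product probability measure. Absorbing constants into $v_1$ gives (3.3). If some $\delta_a$ are zero, replace them by nonzero numbers tending to zero. □

Let $\theta_a=\mathbb E_QX_a$. Although there are $kqr$ switches, their total squared bias is only of order $r\log q$.

**Lemma 3.2.2.** $\sum_a\theta_a^2\le hr$.

*Proof.* Let $\rho$ be the probability measure proportional to $f$. Hadamard's inequality gives $\det(BB^T)\le(q^2r)^k$, and $r!/(r-k)!\ge(r/e)^k$. By (3.2), the density of $\rho$ with respect to the uniform measure is at most $2^r(eq)^k$. Its relative entropy is therefore at most $2r\log q$. Superadditivity of relative entropy and Pinsker's inequality yield
$$\sum_a(\mathbb E_\rho X_a)^2\le4r\log q.\tag{3.5}$$

Now normalize a function (3.3) to a probability measure $\rho'=Q'p^2$. The polynomial $p$ has degree at most $d$ and norm one in $L^2(Q')$. Let $p_a$ be the average of $p$ over coordinate $a$. Expanding in the product orthonormal basis gives $\sum_a\|p-p_a\|^2\le d$. With $\theta'_a=\mathbb E_{Q'}X_a$, we have
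$$|\mathbb E_{\rho'}X_a-\theta_a'|=\big|\mathbb E_{Q'}[(X_a-\theta_a')(p^2-p_a^2)]\big|\le2\|p-p_a\|\,\|p+p_a\|\le4\|p-p_a\|.$$
Passing to the limit gives $\sum_a(\mathbb E_\rho X_a-\theta_a)^2\le16d\le32r$. Together with (3.5), this gives $\sum_a\theta_a^2\le8r\log q+64r$. □

## 3.3 Reduction to a Single Subspace

Call a switch *special* if it belongs to $Z$ or has $|\theta_a|>1/2$. There are at most $3k+4hr\le5hr$ special switches.

Call a row *good* if each of its cells contains at most $q/4$ special switches. The number $g$ of good rows satisfies
$$k-g\le\frac{20hr}q,\qquad g\ge\frac r4.\tag{3.6}$$
We number the good rows $1,\dots,g$. Let $B'$ consist of the good rows of $B$, and let $B''$ consist of the others.

Call a switch *free* if it lies in a good row and is not special. The density of $Q$ on the free switches, relative to the uniform measure, is
$$\ell=\prod_{t=1}^g\ell_t,\qquad \ell_t=\prod_{a\text{ free in row }t}(1+\theta_aX_a).$$

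**Lemma 3.3.1.** *The switches that are not free can be fixed so that, for some $\gamma>0$ and some $r\times g$ matrix $U$ with orthonormal columns,*
$$\gamma\,\ell\,\det(B'U)^2\le\det(B'B'^T)\quad\text{for every setting of the free switches},\tag{3.7}$$
$$\gamma\,\mathbb E_Q\det(B'U)^2\ \ge\ \tau:=\frac{q^g\,g!}{\Lambda N}\binom{r-k+g}{g}.\tag{3.8}$$
*The expectation is over the free switches.*

*Proof.* We have $\mathbb E\det(B''B''^T)=q^{k-g}r!/(r-k+g)!$, so (3.2) says that $\mathbb Ef\ge\tau\,\mathbb E\det(B''B''^T)$. Fischer's inequality gives
$$f\le\det(B'B'^T)\det(B''B''^T).$$
In particular, $f$ vanishes whenever the last factor does. We can therefore fix the switches that are not free so that this factor is positive and the conditional mean of $f$ is at least $\tau\det(B''B''^T)$.

Restrict the functions (3.3) to this assignment. All but $g$ of the vectors $v_\beta$ become constant. After passing to the quotient by these vectors, each determinant is either zero or a $g\times g$ determinant with one affine vector for each good row.

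Absorb the constant factors into these determinants. Since $\ell>0$, they form a bounded sequence of functions, and we pass to a convergent subsequence. We obtain
$$\frac{f}{\det(B''B''^T)}=\ell p^2,$$
where $p$ has two properties, both preserved by limits:

1. It is affine in the free switches of each good row.
2. As a matrix indexed by the setting of row $1$ and the setting of the remaining rows, it has rank at most $g$.

We also know that $\ell p^2\le\det(B'B'^T)$ and $\mathbb E_Qp^2\ge\tau$. In particular, $p$ is not identically zero, and it vanishes when $B_1,\dots,B_g$ are dependent. It remains to show that $p$ is a multiple of some $\det(B'U)$.

A cell of a good row has at least $3q/4$ free switches, and $q$ is even. So $B_t$ can take every value in $\{-2,0,2\}^r$. When $B_t=0$, both signs occur among the free switches of each cell. Permuting the signs within cells shows that the settings with $B_t=0$ affinely span all real solutions of that equation.

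An affine function that vanishes on these settings is therefore a linear function of $B_t$. Applying this in each row gives
$$p=\omega(B_1,\dots,B_g)$$
for a multilinear form $\omega$ on $(\mathbb R^r)^g$.

Set two arguments of $\omega$ equal. The resulting polynomial has degree at most two in each variable and vanishes on a grid with three values per variable. It is thus zero, and $\omega$ is alternating.

By property 2, the functionals $\omega(\,\cdot\,,z_2,\dots,z_g)$ span a space of dimension at most $g$. Hence there is a subspace of codimension at most $g$ such that $\omega$ vanishes whenever its first argument, and so any argument, lies in that subspace. A nonzero alternating $g$-form on a quotient of dimension at most $g$ is a multiple of the determinant. We take the columns of $U$ to be an orthonormal basis of the orthogonal complement of the subspace. □

## 3.4 The Lower Bound

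We now bound $\gamma$ from both sides. Put $\epsilon_a=|\theta_a|$ for free switches and $\epsilon_a=1$ for special switches. For a good row $t$, put $b_t^2=q\sum_{a\text{ in row }t}\epsilon_a^2$. By Lemma 3.2.2,
$$\sum_{t=1}^gb_t^2\le6hqr.\tag{3.9}$$
Suppose that coordinate $l$ of a vector is bounded in absolute value by the sum of the $\epsilon_a$ over cell $(t,l)$, for every $l$. By Cauchy–Schwarz, that vector has norm at most $b_t$. In particular, $\|\mathbb E_QB_t\|\le b_t$.

Let $W_t=\operatorname{range}(U)\cap\{B_1,\dots,B_{t-1}\}^\perp$. If $U^TB_1,\dots,U^TB_{t-1}$ are independent, then $\dim W_t=g-t+1$. If all $g$ of these vectors are independent, the Gram–Schmidt process gives
$$\det(B'U)^2=\prod_{t=1}^g\|\Pi_{W_t}B_t\|^2.\tag{3.10}$$

**Lemma 3.4.1.** $\mathbb E_Q\det(B'U)^2\le q^g\,g!\,(er)^{48h}$.

*Proof.* Order the good rows so that $b_t$ is nonincreasing. Then $b_t^2\le6hqr/t$. Under $Q$, the entries of $B'$ are independent and have variance at most $q$. Given earlier rows with independent projections, factor $t$ of (3.10) has mean at most $q(g-t+1)+b_t^2$. Hence
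$$\mathbb E_Q\det(B'U)^2\le q^gg!\,\exp\Big(\sum_{t=1}^g\frac{6hr}{t(g+1-t)}\Big).$$
The sum is at most $12hr(1+\log g)/(g+1)$, and $g\ge r/4$. □

The next lemma steers one row toward a given subspace without paying for the factor $\ell_t$. Put $j_0=1792\,hr/q$.

**Lemma 3.4.2.** *Let $t$ be a good row, and let $W\subseteq\mathbb R^r$ have dimension $j\ge1$. Let $\varphi$ be the maximum of $\ell_t\|\Pi_WB_t\|^2/\|B_t\|^2$ over settings of the free switches of row $t$ with $B_t\ne0$. Then*
$$\varphi\ge\frac{j}{qj_0},\qquad\text{and}\qquad\varphi\ge\exp\big(-3\sqrt{j_0/j}\big)\quad\text{if }j\ge j_0.$$

*Proof.* Choose numbers $s_a$, one for each free switch of the row, with
$$|s_a|\le\frac16,\qquad\sum_a\frac{s_a\theta_a}{1-\theta_a^2}\ge0.\tag{3.11}$$
Let $\pi'$ be the product measure with means $\theta_a+s_a$. A calculation in each coordinate shows that $\pi'/\ell_t=\zeta\pi$, where $\pi$ is the product probability measure with means $s'_a$, and
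$$\zeta=\prod_a\Big(1-\frac{s_a\theta_a}{1-\theta_a^2}\Big)\le1,\qquad s_a'=\frac{s_a}{1-\theta_a^2-\theta_as_a}.$$
Since $|\theta_a|\le1/2$, we have $|s'_a-s_a|\le|\theta_a|$. Integrating $\|\Pi_WB_t\|^2\le\varphi\|B_t\|^2/\ell_t$ against $\pi'$ gives
$$\varphi\ \ge\ \frac{\mathbb E_{\pi'}\|\Pi_WB_t\|^2}{\mathbb E_\pi\|B_t\|^2}.\tag{3.12}$$

First take $s=0$. Under $\pi'$, the coordinates of $B_t$ are independent with variance at least $9q/16$, so the numerator is at least $qj/2$. The denominator is at most $b_t^2+qr\le7hqr$. Thus $\varphi\ge j/(14hr)\ge j/(qj_0)$.

Now suppose $j\ge j_0$. Let $\sigma$ be a vertex of the polytope $W\cap[-1,1]^r$. At least $j$ of its coordinates equal $\pm1$, so $\|\sigma\|^2\ge j$. If cell $(t,l)$ has $n_l$ free switches, put $s_a=q\sigma_l/(8n_l)$ on each of them. Replacing $\sigma$ by $-\sigma$ if necessary, we satisfy (3.11).

The means of $B_t$ under $\pi'$ and under $\pi$ both lie within $b_t$ of $q\sigma/8\in W$. Put $R=\sqrt{7hqr}$, so that $b_t^2+qr\le R^2$, and put
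$$\eta=\frac{8R}{q\|\sigma\|}\le\frac12\sqrt{j_0/j}\le\frac12.$$
The numerator of (3.12) is at least $(q\|\sigma\|/8-R)^2$, and the denominator is at most $(q\|\sigma\|/8+R)^2$. Therefore
$$\varphi\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge e^{-6\eta}.\qquad\square$$

**Theorem 3.4.3.** *Let $r\ge4$, and let $q$ be an even integer larger than an absolute constant. For every $\Lambda\ge1$, the kernel (3.1) satisfies*
$$\log_2\big(\Lambda N_\Lambda(K)\big)\ \ge\ r-Cr\sqrt{\frac{\log q}q}-C\log q\,\log r.$$
*Consequently, for every $\delta>0$ there are $C_\delta$ and $r_\delta$ such that*
$$N_\Lambda(n,r)\ \ge\ 2^{(1-\delta)r}/\Lambda\qquad\text{whenever }r\ge r_\delta\text{ and }n\ge C_\delta r^2.$$

*Proof.* Set the good rows one at a time, using in row $t$ a maximizer from Lemma 3.4.2 with $W=W_t$. Each maximum $\varphi_t$ is positive, so $\dim W_t=g-t+1$ throughout. By (3.7), (3.10) and Hadamard's inequality, $\gamma\prod_t\varphi_t\le1$. Hence
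$$\gamma\ \le\ \prod_{1\le j\le j_0}\frac{qj_0}j\cdot\exp\Big(3\sum_{j=1}^r\sqrt{j_0/j}\Big)\ \le\ (eq)^{j_0}e^{6\sqrt{j_0r}}\ \le\ \exp\Big(Cr\sqrt{\frac{\log q}q}\Big).$$

In the other direction, (3.8) and Lemma 3.4.1 give
$$\Lambda N\ \ge\ \frac1{\gamma\,(er)^{48h}}\binom{r-k+g}g.$$
By (3.6),
$$\binom{r-k+g}g=\binom rk\prod_{i=0}^{k-g-1}\frac{k-i}{r-i}\ \ge\ \frac{2^r}{r+1}\,4^{-20hr/q}.$$
These three estimates prove the first claim. For the second, fix $q$ large in terms of $\delta$, take $C_\delta=q$, and apply Lemma 2.3.1. □

# Chapter 4: Shorter Mixtures

The switchboard uses order $r^2$ points to offer an outcome close to every subspace. We now show that this many points are needed. On a much smaller ground set, a random subspace is far from every outcome.

## 4.1 Gaussian Mixtures

Fix any kernel $K$ and $1\le k\le r$. Let $G$ be an $r\times k$ matrix of independent standard Gaussians. On sets of size $\dim F+k$, define
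$$\nu_G(S)=\frac{c_K}{k!}\det\big((V_0\ \ V_1G)[S]\big)^2.$$
Almost surely, $\nu_G$ is a positive multiple of a projection process. By Lemma 2.2.2, it vanishes wherever $\mu_K$ does. Elsewhere, rotation invariance and the Gram–Schmidt process show that $\nu_G(S)/\mu_K(S)$ has the law of
$$R_k=\prod_{j=1}^k\frac{\chi_j^2}j,$$
with independent chi-square factors. In particular, this ratio has mean one.

**Lemma 4.1.1.** *We have $\mathbb ER_k^2=(k+1)(k+2)/2$. For every integer $s\ge2$,*
$$\log\|R_k\|_s\le s\big(3+2\log_+(r/s)\big).$$

*Proof.* We use $\mathbb E(\chi_j^2/j)^s=\prod_{i=0}^{s-1}(1+2i/j)$. For $s=2$, the product over $j$ telescopes. In general, $\log\|R_k\|_s\le\sum_{j\le r}\log(1+2s/j)$. The terms with $j\le s$ contribute at most $\sum_{j\le s}\log(3s/j)\le3s$. The remaining terms contribute at most $2s\log_+(r/s)$. □

**Theorem 4.1.2.** *Let $K$ be a kernel on $[n]$ with $r$ fractional eigenvalues, and let $0<\varepsilon<1$. There is a positive combination $\nu$ of at most*
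$$\varepsilon^{-2}\exp\Big(C\sqrt{n\log(e+r^2/n)}\Big)$$
*projection processes such that $(1-\varepsilon)\mu_K\le\nu\le(1+\varepsilon)\mu_K$.*

*Proof.* The single term $c_K\mu_F$ accounts for sets of size $\dim F$. For each $k\ge1$, let $\bar\nu$ be the average of $m$ independent copies of $\nu_G$. For a set $S$ of the corresponding size with $\mu_K(S)>0$, symmetrization and Khintchine's inequality give
$$\Big\|\frac{\bar\nu(S)}{\mu_K(S)}-1\Big\|_s\le2\sqrt{s/m}\ \|R_k\|_s.$$
By Markov's inequality and a union bound over at most $2^n$ sets, some choice has relative error at most $\varepsilon$ on every set of this size, provided that
$$m>4s\,\varepsilon^{-2}\,4^{n/s}\,\|R_k\|_s^2.$$

Put $L=\log(e+r^2/n)$ and $s=1+\lceil\sqrt{n/L}\,\rceil$. Since $1\le L\le2n$, we have $\sqrt{n/L}\le s\le4\sqrt{n/L}$. Also $2\log_+(r/s)\le L+\log L\le2L$. Lemma 4.1.1 now allows $m\le\varepsilon^{-2}e^{C\sqrt{nL}}$. The total number of components is at most $1+rm$. □

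## 4.2 The Threshold

**Corollary 4.2.1.** *Fix $\Lambda>1$, and let $r=r(n)\le n$ tend to infinity.*

1. *If $r/\sqrt n\to0$, then $N_\Lambda(n,r)=2^{r-o(r)}$. This also holds for $\Lambda=1$.*
2. *We have $N_\Lambda(n,r)=2^{o(r)}$ if and only if $r/\sqrt n\to\infty$.*
3. *For all large $n$, the maximum of $N_\Lambda(K)$ over kernels on $[n]$ lies between $e^{c\sqrt n}$ and $e^{C\sqrt{n\log n}}$. It is attained by a positive $L$-ensemble.*

*Proof.* The first claim follows from Theorems 2.2.1 and 3.4.3.

Theorem 3.4.3 with $\delta=1/2$, together with Lemma 2.3.1, shows that for large $r$,
$$\log N_\Lambda(n,r)\ge c\min(r,\sqrt n)-\log\Lambda.$$
This gives the necessity in the second claim and the lower bound in the third. The opposite directions follow from Theorem 4.1.2 with $\varepsilon=(\Lambda-1)/(\Lambda+1)$, since $\sqrt{\log(e+x^2)}/x\to0$ as $x\to\infty$. By Lemma 2.3.1, the maximum is attained at $r=n$. □

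## 4.3 Exact Representation and Total Variation

The threshold is specific to relative error. If we allow no error, exponentially many components can be needed even when $r=n$. The next theorem applies to independent fair coins, and to the cardinality and anticardinality processes of Rising [2013, Section 3.1].

**Theorem 4.3.1.** *Let $K$ be a kernel on $[n]$ such that $\mu_K(S)$ is positive and depends only on $|S|$. Then $N_1(K)\ge\frac12(17/16)^n$.*

*Proof.* Fix $j\le n/2$. To a measure $\nu$, associate a matrix indexed by $j$-subsets $S,S'$. Its entry is $\nu(S\cup S')$ when the sets are disjoint, and zero otherwise.

For $\mu_K$, this is a positive multiple of the adjacency matrix of a Kneser graph. The eigenvalues of that adjacency matrix are $(-1)^i\binom{n-j-i}{j-i}$ for $0\le i\le j$ (Lovász [1979]). None is zero, so the rank is $\binom nj$.

For a projection process of rank $2j$, the entry is proportional to the squared determinant of $V[S]$ stacked on $V[S']$. By Laplace expansion, the matrix of unsquared determinants has rank at most $\binom{2j}j$. Its entrywise square has rank at most $\binom{2j}j^2\le16^j$.

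An exact mixture therefore has at least $\binom nj16^{-j}$ components of rank $2j$. The sum over $j\le n/2$ is at least half of $(1+1/16)^n$. □

If we may ignore rare sets, the dependence on $n$ disappears.

**Theorem 4.3.2.** *Let $K$ have $r$ fractional eigenvalues, and let $0<\varepsilon<1$. Then $\mu_K$ is within $\varepsilon$ in total variation of a mixture of at most $1+r\lceil(r+2)^2/\varepsilon^2\rceil$ projection processes.*

*Proof.* Construct $\nu$ as in Theorem 4.1.2, with $m=\lceil(r+2)^2/\varepsilon^2\rceil$. The second moment in Lemma 4.1.1 gives
$$\mathbb E\sum_S|\nu(S)-\mu_K(S)|\le\frac{r+2}{\sqrt m}\le\varepsilon.$$
Choose a realization meeting this bound. Normalizing $\nu$ at most doubles the sum, and total variation distance is half of it. □

# Chapter 5: Open Problems and Future Work

We end with the questions that our arguments leave unanswered.

**Chapter 3**

- Lemma 3.4.2 uses the fact that the components are real. How much shorter can a mixture be if complex Hermitian projections are allowed?
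- Determine the behavior of $r^{-1}\log_2N_\Lambda(n,r)$ when $r/\sqrt n$ tends to a positive constant.

**Chapter 4**

- The exponents in part 3 of Corollary 4.2.1 differ by a factor of order $\sqrt{\log n}$. We have not closed this gap.
- Find the growth rate of $N_1(n,n)$. The results above place its base between $17/16$ and $2$.
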